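\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\Ex}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\newcommand{\dc}{\mathsf{dc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\sbit}{\{1,-1\}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{A Sign Change is Almost a Zero:\\ A Short Proof of the Gap between\\
Exact and Probabilistic Dimension Complexity}
\author{Claude}
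\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kamath, Montasser and Srebro showed that a class of $2^n$ hypotheses on $n$ bits can have
probabilistic dimension complexity $\calO(n^4/\eps)$ and exact dimension complexity
$2^{\Omega(n^{1/4})}$. Their proof imports a difficult lower bound on sign-rank. Using a
different class, we give a short, self-contained proof, which also improves the two bounds to
$n/\eps$ and $2^{\Omega(\sqrt n)}$. It needs no polynomial approximation, linear programming
duality or Fourier analysis.
\end{abstract}

\section{Introduction}

To learn a hypothesis class with linear predictors, one needs features in which the hypotheses
look like halfspaces. The number of features needed to get every label right is the
\emph{dimension complexity}, or sign-rank, of the class. A learner, however, can tolerate a few
wrong labels and is free to draw its features at random. How many features can this save?
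\citet{kms} introduced \emph{probabilistic dimension complexity} to study this question. Their
main separation, the ``Exponential Distribution Independent Gap'', gives a class of $2^n$
hypotheses on $\sbit^n$ for which $\calO(n^4/\eps)$ random features achieve error $\eps$ under
every input distribution, while an exact representation takes $2^{\Omega(n^{1/4})}$ features.

Their proof joins two results on depth-$2$ threshold circuits. The upper bound comes from
\citet{aw}. The lower bound, where the difficulty lies, is the theorem of \citet{cm} on decision
lists of equalities. That theorem starts from the extension by \citet{rs} of the method of
\citet{forster}, passes through linear programming duality and the Fourier spectrum of XOR
functions, and ends with a lower bound for polynomials proved by random restrictions and
approximation theory. A second route appeared recently. \citet[Corollary~1.7]{bj} show that
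intersections of two halfspaces, described by $n$ bits, have dimension complexity
$2^{\Omega(\sqrt n)}$, although $\calO(\sqrt n)$ deterministic features approximate them to
error $1/3$. Their statement does not cover smaller errors, and its proof uses Gegenbauer
expansions and rational approximation. An unbounded gap is known for \emph{partial} classes
\citep{hhm,cmw}, but here every hypothesis must label every point.

In this paper we prove the separation directly, for all $\eps$ and with better bounds on both
sides (Theorem~\ref{thm:gap}). The idea is that a representation by unit vectors must nearly
vanish where a halfspace changes sign. In three dimensions this follows from one orthogonality
relation, which is a consequence of Archimedes' theorem on the sphere. Each of our hypotheses
holds $m$ halfspaces and uses equality tests to select one of them. This gives $m$ independent
ways of forcing an entry to nearly vanish, enough to produce a nearly diagonal submatrix of size
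$2^m\times 2^m$, and such a matrix has large rank. For the upper bound we hash the equality tests.

Several ingredients are borrowed. Selecting by a list of equalities comes from \citet{cm}, and
hashing the equalities comes from \citet{aw}. Like both lower bounds above, ours normalizes the
vectors as \citet{forster} did; we include a one-paragraph proof of the weak form we need. It is
also known that halfspaces in constant dimension force small margins \citep{hhl,achs}. What we
add is a very short proof of this last fact, and a class that turns it into a lower bound on
dimension. We emphasize that our class differs from that of \citet{cm}: we reprove the
separation of \citet{kms}, and not the sign-rank bound for that particular function.

\paragraph{Notations.} All domains are finite, and $[k]:=\{1,\dots,k\}$. We write $\|\cdot\|$ for
the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\bbS^2$ for the unit sphere in
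$\bbR^3$, and we set $\sign(0):=1$. For a set $A$, $x\sim A$ means that $x$ is uniform in $A$.
Besides basic linear algebra and probability, the proof uses three textbook facts.
\begin{itemize}
\item \emph{Archimedes' theorem.} For $z\in\bbR^3\setminus\{0\}$ and $\omega\sim\bbS^2$, the
number $\ip{\omega,z}$ is uniform in $[-\|z\|,\|z\|]$.
\item \emph{Hadamard's inequality.} The determinant of $d$ unit vectors in $\bbR^d$ lies in $[-1,1]$.
\item \emph{The Sauer--Shelah bound.} Affine halfspaces in $\bbR^3$, having VC dimension $4$,
induce at most $(eN/4)^4\le N^4$ labelings of any $N\ge4$ points.
\end{itemize}

\section{Exact \& Probabilistic Dimension Complexity}

We recall the two measures, both for the 0/1 loss as in \citet{kms}, and then state the
separation and describe the class behind it.

\subsection{The Two Measures}

\begin{definition}
Vectors $(u_x)_{x\in\calX}$ and $(v_h)_{h\in\calH}$ \emph{represent} a class
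$\calH\subseteq\sbit^{\calX}$ if $h(x)\ip{u_x,v_h}>0$ for all $x$ and $h$. The \emph{dimension
complexity} $\dc(\calH)$ is the least $d$ such that $\calH$ has a representation in $\bbR^d$.
\end{definition}

\begin{definition}
The \emph{probabilistic dimension complexity} $\dc_\eps(\calH)$ is the least $d$ such that some
random map $\varphi:\calX\to\bbR^d$ satisfies, simultaneously for every distribution $\calD$ on
$\calX$ and every $h\in\calH$,
\[
\Ex_{\varphi}\Big[\inf_{w\in\bbR^d}\ \Pr_{x\sim\calD}\big[h(x)\ip{w,\varphi(x)}\le0\big]\Big]
~\le~\eps\,.
\]
\end{definition}

\subsection{Separation between the Two Measures}

\begin{theorem}[Exponential Gap]\label{thm:gap}
For every $n\ge1$ there is a class $\calH$ of exactly $2^n$ functions from $\sbit^n$ to $\sbit$
such that, for all $\eps\in(0,1/2)$,
\[
\dc_\eps(\calH)~\le~n/\eps\qquad\text{and}\qquad\dc(\calH)~\ge~\tfrac14\cdot2^{\sqrt n/16}\,.
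\]
\end{theorem}

\noindent To construct the class, fix an integer $m\ge1$ and let $L:=4^m$. Let $P:=[L]^3$, and let
$\calG\subseteq\sbit^P$ be the finite set of \emph{halfspaces} on this grid, that is, of functions
\[
g_{\omega,\theta}(p):=\sign(\ip{\omega,p}-\theta)\qquad(\omega\in\bbS^2,\ \theta\in\bbR)\,.
\]

\begin{definition}[Keyed lists of halfspaces]
An instance $x=(a_i,p_i)_{i\in[m]}$ in $\calX_m:=([L]\times P)^m$ consists of $m$ blocks, each
holding a \emph{key} and a point. The class $\calH_m$ consists of the hypotheses $h$ given by
lists $(b_i,g_i)_{i\in[m]}\in([L]\times\calG)^m$ through the rule
\[
h(x):=\begin{cases}
g_i(p_i)&\text{if $i$ is the first index with $a_i=b_i$,}\\
1&\text{if there is no such index.}
\end{cases}
\]
\end{definition}

\begin{lemma}[Upper bound]\label{lem:upper}
For all $\eps>0$, $\ \dc_\eps(\calH_m)\le4m\lceil m/\eps\rceil+1$.
\end{lemma}

\begin{lemma}[Lower bound]\label{lem:lower}
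$\dc(\calH_m)\ge(2^m/18)^{1/3}$.
\end{lemma}

\noindent For Lemma~\ref{lem:upper} we hash the keys to $\lceil m/\eps\rceil$ values and spend
four features on each block and hash value (Appendix~\ref{apx:upper}). Lemma~\ref{lem:lower} is
the subject of Section~\ref{sec:lower}. Instances and hypotheses are described by $\calO(m^2)$
bits, so Theorem~\ref{thm:gap} follows by taking $m=\Theta(\sqrt n)$ and padding
(Appendix~\ref{apx:gap}).

\medskip\noindent\emph{Remark.} The consequence for learning drawn by \citet{kms} carries over.
Draw $d\le2n/\eps$ features that achieve error $\eps/2$. By the standard VC bound, minimizing the
empirical error over linear predictors on $N$ samples gives expected error at most
$\eps/2+\calO(\sqrt{d/N})$. So $\calO(n/\eps^3)$ samples suffice for error $\eps$ under every
distribution.

\section{Lower Bound on Exact Dimension Complexity}\label{sec:lower}

In a representation by unit vectors, call $|\ip{u_x,v_h}|$ the \emph{margin} of the pair $(x,h)$.
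We find one kind of pair whose margin is large on average and another whose margin is tiny. We
then build a matrix with the first kind on the diagonal and the second kind everywhere else.
The full proofs are in Appendix~\ref{apx:lower-all}.

\subsection{Large Margins on Independent Pairs}

\begin{lemma}[Weak form of a theorem of \citealp{forster}]\label{lem:spread}
Every nonempty class $\calH\subseteq\sbit^\calX$ has a representation by unit vectors in $\bbR^d$,
where $d=\dc(\calH)$, such that for every unit vector $z\in\bbR^d$,
\[
\Ex_{x\sim\calX}\ip{u_x,z}^2~\ge~\frac1{3d}\,.
\]
\end{lemma}

\noindent Forster obtains $1/d$. For the weaker constant, the familiar procedure of stretching a
deficient direction and renormalizing stops after finitely many steps, so no limit has to be
taken. We claim no novelty for this lemma.

\subsection{Small Margins near a Sign Change}

Let $\nu$ be the following distribution on pairs $(p,g)\in P\times\calG$. Draw $p\sim P$,
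$\omega\sim\bbS^2$ and $\tau\sim[-\frac12,\frac12]$ independently, and let $g:=g_{\omega,\theta}$
with $\theta:=\ip{\omega,p}-\tau$. Thus $p$ is uniform and the boundary of $g$ passes close to it.

\begin{lemma}\label{lem:boundary}
For all unit vectors $(u_p)_{p\in P}$ and $(v_g)_{g\in\calG}$, in any dimension,
\[
\Ex_{(p,g)\sim\nu}\big[g(p)\ip{u_p,v_g}\big]~\le~\frac2L\,.
\]
\end{lemma}

\noindent Exponential gaps between dimension and inverse margin go back to \citet{bvw} and
\citet{sherstov}. The closest results to Lemma~\ref{lem:boundary} are those of \citet{hhl} and
\citet{achs}, who obtain polynomially small margins already in the plane. Second-moment arguments
over thin slabs are also classical in geometric discrepancy \citep[see e.g.,][]{cms}. We work in
$\bbR^3$ because there all the cross terms in the second moment are exactly zero.

\subsection{A Nearly Diagonal Submatrix}

Consider first $m=1$. Draw $(p_0,g_0)$ and $(p_1,g_1)$ from $\nu$, along with random keys $a_0$
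and $a_1$. Index the rows of a $2\times2$ matrix by the instances $(a_0,p_0),(a_1,p_1)$, and its
columns by the hypotheses in the \emph{opposite} order, $(a_1,g_1),(a_0,g_0)$. On the diagonal
the instance and the hypothesis are independent, so Lemma~\ref{lem:spread} applies. Off the
diagonal the keys match and a point meets its own halfspace, so Lemma~\ref{lem:boundary} applies.

For general $m$ we do this in every block, which gives rows and columns indexed by $\{0,1\}^m$.
An off-diagonal entry is off-diagonal in some block, and unless two independent keys happen to
coincide, the list selects the first such block. We finish with the usual comparison of the trace
and the Frobenius norm \citep[see e.g.,][]{alon}. Forster's normalization is used in a similar
way, to prepare a matrix for a rank bound, by \citet{psw}.

\paragraph{Open Questions.} Can $\dc(\calH)$ be $2^{\Omega(n)}$ for a class of $2^n$ hypotheses
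on $n$ bits with $\dc_\eps(\calH)\le\mathrm{poly}(n/\eps)$? Our argument also does not answer the
question of \citet{kms} whether, for total classes, $\dc$ can be unbounded while $\dc_\eps$ is
bounded in terms of $\eps$ alone.

\section{Summary}

We showed that keyed lists of three-dimensional halfspaces have $\dc_\eps\le n/\eps$ and
$\dc\ge2^{\Omega(\sqrt n)}$, which implies the exponential gap of \citet{kms}. Random features
suffice because keys can be hashed. Exact representations are large because, once normalized,
they contain a nearly diagonal submatrix of exponential size.

\appendix

\section{Proofs for the Lower Bound}\label{apx:lower-all}

\subsection{Large margins : Proof of Lemma~\ref{lem:spread}}

\begin{proof}
We have $d\le|\calX|$, since any class is represented in $\bbR^\calX$ by $u_x=e_x$ and $v_h=h$.
Take a representation in $\bbR^d$. Its finitely many inequalities are strict, so after a small
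perturbation every $d$ of the $u_x$ are linearly independent. Scale all vectors to unit length,
and let
\[
\Phi:=\Ex_S\ \ln\big|\det(u_x)_{x\in S}\big|\,,
\]
where $S$ is a uniform $d$-element subset of $\calX$. Then $\Phi$ is finite, and $\Phi\le0$ by
Hadamard's inequality.

Suppose that $\Ex_x\ip{u_x,z}^2<1/(3d)$ for a unit vector $z$. The symmetric matrix
$T:=I+zz^\top$ has determinant $2$, and $\|Tu_x\|^2=1+3\ip{u_x,z}^2$. Replace each $u_x$ by $Tu_x$
and each $v_h$ by $T^{-1}v_h$, and rescale to unit length. This preserves the signs and the linear
independence, and it increases $\Phi$ by
\[
\ln2-\frac d2\,\Ex_x\ln\big(1+3\ip{u_x,z}^2\big)
~\ge~\ln2-\frac{3d}2\,\Ex_x\ip{u_x,z}^2~\ge~\ln2-\frac12~>~0\,.
\]
Since $\Phi$ stays at most $0$, after finitely many steps no such $z$ remains.
\end{proof}

\subsection{Small margins : Proof of Lemma~\ref{lem:boundary}}

\begin{proof}
Let $\sigma(\tau):=\sign(\tau)\cdot\ind\{|\tau|\le\frac12\}$, and for $p\in P$ let
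$f_p(\omega,\theta):=\sigma(\ip{\omega,p}-\theta)$. As $\sqrt3L+\frac12\le2L$, each $f_p$ is
supported in $\bbS^2\times[-2L,2L]$. On this set let $\mu$ be the product of the uniform
probability measure and Lebesgue measure, so that $\mu$ has total mass $4L$.

The functions $f_p$ are orthonormal in $L^2(\mu)$. Indeed $\int f_p^2\,d\mu=1$, and for $q\ne p$
the substitution $\tau=\ip{\omega,p}-\theta$ gives
\[
\int f_pf_q\,d\mu~=~\int_{-1/2}^{1/2}\sigma(\tau)\,
\Ex_{\omega\sim\bbS^2}\big[\sigma(\tau+\ip{\omega,q-p})\big]\,d\tau\,.
\]
By Archimedes' theorem, $\tau+\ip{\omega,q-p}$ is uniform in the interval with center $\tau$ and
radius $\|q-p\|\ge1$. This interval contains the support of $\sigma$, and $\int\sigma=0$. So the
inner expectation is zero.

The same substitution, followed by Cauchy--Schwarz and orthonormality, now gives
\begin{align*}
\Ex_{(p,g)\sim\nu}\big[g(p)\ip{u_p,v_g}\big]
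&~=~\frac1{L^3}\int\Big\langle\sum_{p\in P}f_p(\omega,\theta)\,u_p,\ v_{g_{\omega,\theta}}\Big\rangle\,d\mu\\
&~\le~\frac1{L^3}\Big(\int\Big\|\sum_{p\in P}f_p\,u_p\Big\|^2d\mu\Big)^{1/2}\sqrt{4L}
~=~\frac{\sqrt{L^3}\,\sqrt{4L}}{L^3}~=~\frac2L\,.\qedhere
\end{align*}
\end{proof}

\subsection{The submatrix : Proof of Lemma~\ref{lem:lower}}

\begin{proof}
Let $d:=\dc(\calH_m)$ and $K:=2^m$, and fix the representation given by Lemma~\ref{lem:spread}.
For each $i\in[m]$ and $c\in\{0,1\}$ draw a key $a_{i,c}\sim[L]$ and a pair
$(p_{i,c},g_{i,c})\sim\nu$, all independently. For $s,t\in\{0,1\}^m$ define an instance, a
hypothesis and a matrix entry by
\[
x^s:=(a_{i,s_i},\,p_{i,s_i})_{i\in[m]}\,,\qquad
h^t:=(a_{i,1-t_i},\,g_{i,1-t_i})_{i\in[m]}\,,\qquad
M_{st}:=\ip{u_{x^s},v_{h^t}}\,.
\]
The $K\times K$ matrix $M$ has rank at most $d$ and entries in $[-1,1]$.

\medskip\noindent\textbf{Diagonal entries.} The instance $x^s$ is uniform in $\calX_m$. It is
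independent of $h^s$, because the two are built from different draws. Hence
\begin{equation}\label{eqn:diag}
\Ex|M_{ss}|~\ge~\Ex M_{ss}^2~\ge~\frac1{3d}\,.
\end{equation}

\noindent\textbf{Off-diagonal entries.} Let $s\ne t$, and let $i$ be the first index with
$s_i\ne t_i$. Then $1-t_i=s_i$, so the $i$-th blocks of $x^s$ and $h^t$ have the same key and hold
the two halves of the pair $(p,g):=(p_{i,s_i},g_{i,s_i})$. In each earlier block their keys are
independent, so the probability of an earlier match is at most $(m-1)/L$.

Condition on all draws other than $(p,g)$, and suppose there is no earlier match. Then
$h^t(x^s)=g(p)$, and therefore $|M_{st}|=g(p)\ip{u_{x^s},v_{h^t}}$. Moreover $u_{x^s}$ is now a
function of $p$ alone and $v_{h^t}$ is a function of $g$ alone. By Lemma~\ref{lem:boundary}, the
conditional expectation of $|M_{st}|$ is at most $2/L$. Altogether,
\begin{equation}\label{eqn:offdiag}
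\Ex M_{st}^2~\le~\Ex|M_{st}|~\le~\frac{m-1}L+\frac2L~=~\frac{m+1}{4^m}~\le~\frac1K\,.
\end{equation}

\noindent\textbf{Rank.} Let $M'$ be obtained from $M$ by negating the rows whose diagonal entry is
negative, and let $\Pi$ be the orthogonal projection onto the column space of $M'$. Then
\[
\sum_s|M_{ss}|~=~\tr(\Pi M')~\le~\|\Pi\|_F\,\|M'\|_F~\le~\sqrt d\,\|M\|_F\,.
\]
By \eqref{eqn:offdiag} we have $\Ex\|M\|_F^2\le K+K^2/K=2K$. Taking expectations and using
\eqref{eqn:diag}, we get $K/(3d)\le\sqrt{2dK}$, that is, $K\le18d^3$.
\end{proof}

\section{Proofs of the Upper Bound and the Separation}

\subsection{Hashing the keys : Proof of Lemma~\ref{lem:upper}}\label{apx:upper}

\begin{proof}
Let $r:=\lceil m/\eps\rceil$ and let $\pi:[L]\to[r]$ be a uniformly random function. The feature
vector $\varphi(x)\in\bbR^{4mr+1}$ consists of the constant $1$ and the vectors
$\ind\{\pi(a_i)=j\}\cdot(p_i,1)\in\bbR^4$ for $i\in[m]$ and $j\in[r]$.

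For each $g\in\calG$ fix an affine function $A_g$ with $g(p)A_g(p)>0$ on all of $P$; one exists
because $\theta$ can be lowered slightly without changing $g_{\omega,\theta}$. For a hypothesis $h$
with list $(b_i,g_i)_{i\in[m]}$ and a number $B>0$, the function
\[
F(x):=1+\sum_{i=1}^mB^{m+1-i}\cdot\ind\{\pi(a_i)=\pi(b_i)\}\cdot A_{g_i}(p_i)
\]
is linear in $\varphi(x)$. The finitely many values $A_g(p)$ are nonzero. So for large enough $B$,
the first nonzero term of the sum outweighs all the other terms of $F(x)$ together, and $F(x)=1$
if there is no such term. Hence $h(x)F(x)>0$ unless $\pi(a_i)=\pi(b_i)$ for some $i$ with
$a_i\ne b_i$. For each fixed $x$ and $h$ this exception has probability at most $m/r\le\eps$.
Averaging over $x\sim\calD$, for any $\calD$, proves the lemma.
\end{proof}

\subsection{Padding : Proof of Theorem~\ref{thm:gap}}\label{apx:gap}

\begin{proof}
Fix a bijection $\iota:\sbit^n\to[2^n]$. The $2^n$ \emph{thresholds}
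$x\mapsto\sign(\iota(x)-k+\frac12)$, for $k\in[2^n]$, are distinct and are represented by the two
features $(\iota(x),1)$. For $n<26$ they already satisfy the theorem, since $2\le n/\eps$ and the
claimed lower bound is below $1$.

For $n\ge26$ let $m:=\lfloor\sqrt{n/26}\rfloor$. The Sauer--Shelah bound gives
$|\calG|\le L^{12}$, so
\[
|\calX_m|=L^{4m}=2^{8m^2}\le2^n\qquad\text{and}\qquad|\calH_m|\le L^{13m}=2^{26m^2}\le2^n\,.
\]
View $\calH_m$ as a class on $\sbit^n$ by letting the first $8m^2$ bits encode an element of
$\calX_m$ and ignoring the rest. This changes neither $\dc$ nor $\dc_\eps$. Form $\calH$ by adding
thresholds until there are exactly $2^n$ hypotheses. Doing so cannot decrease $\dc$, and it costs
at most two more features in $\dc_\eps$. By Lemmas~\ref{lem:upper} and~\ref{lem:lower},
\[
\dc_\eps(\calH)\le4m\Big\lceil\frac m\eps\Big\rceil+3\le\frac{11m^2}\eps\le\frac n\eps
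\qquad\text{and}\qquad
\dc(\calH)\ge\bigg(\frac{2^{\sqrt{n/26}}}{36}\bigg)^{1/3}\ge\frac{2^{\sqrt n/16}}4\,.\qedhere
\]
\end{proof}

\end{document}
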